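\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\Cov}{\mathcal{C}(\HH)}
\newcommand{\ep}{\epsilon}
\newcommand{\OT}{\mathrm{OT}^{\ep}}
\newcommand{\Sk}{\mathrm{S}^{\ep}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{A sharp Gelbrich inequality for the entropic Wasserstein distance
between arbitrary measures on Hilbert space}
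\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minh obtained closed formulas for the entropic $2$-Wasserstein distance, the
optimal entropic plan and the Sinkhorn divergence between Gaussian measures on
a Hilbert space. We extend these formulas, with explicit remainders, to all
measures with finite second moments. Let $\delta_0,\delta_1$ be the Wasserstein
distances from two measures to the Gaussians with the same means and
covariances. The entropic distance differs from the Gaussian formula by
$O(\delta_0^2+\delta_1^2)$, and falls below it by at most
$2\kappa\delta_0\delta_1$. The constant $\kappa$ is explicit and optimal for
every pair of covariance operators and every regularization parameter. The
distance from the optimal plan to the Gaussian plan is of exact order
$\delta_0+\delta_1$. No constant depends on the dimension, and singular
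covariances are allowed. As applications, we extend the Minimum Mutual
Information inequality to non-Gaussian marginals and solve both Gaussian
barycenter problems over all measures with finite second moments. In
particular, the entropic barycenter exists in infinite dimensions and has a
covariance of finite rank.
\end{abstract}

\section{Introduction}

Our subject is entropic optimal transport with quadratic cost on a separable
Hilbert space $\HH$. For two Gaussian measures, Minh \cite{Minh} computed the
optimal value, the optimal plan and the Sinkhorn divergence, extending the
results on $\R^n$ of \cite{BL,JMPC,MGM}. The formulas involve only means and
covariance operators, so they make sense for any two measures with finite
second moments. We determine how accurate they are in that generality.

For the unregularized distance, Gelbrich's inequality \cite{Gelbrich} says that
the Gaussian formula is always a lower bound. This fails for every positive
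regularization parameter. We find a correction term that restores it, together
with its best constant.

{\bf Gaussian setting}. The formulas have since been given a spectral form
\cite{Yun}, extended to correlated reference measures \cite{GP}, and used to
define a Riemannian geometry \cite{BLZ}. The marginals remain Gaussian in these
works. On $\R^n$, the Sinkhorn barycenter of nonsingular Gaussians is known to
be Gaussian when the competitors are sub-Gaussian \cite{JMPC}, and the entropic
barycenter on $\R$ was computed in \cite{JCG}. On $\HH$, the competitors in
\cite{Minh} are Gaussian. For $\dim\HH=\infty$, the existence of the entropic
barycenter is left open there unless it is a Dirac measure.

{\bf Non-Gaussian setting}. Del Barrio and Loubes \cite[Theorem 2.3]{BL} proved
a Gelbrich inequality on $\R^n$ for regularization by differential entropy, a
quantity that is not available on $\HH$. With one Gaussian marginal on $\R^n$, a
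bound of Gelbrich type appears in \cite[Proposition 3]{CMF}, and estimates up to
universal factors in \cite{Liu}. Eckstein and Nutz \cite{EN} showed in great
generality that the value is Lipschitz, and the plan H\"older, in the marginals.
Smoothness on compact domains is proved in \cite{CCL}. Lipschitz-type estimates
for maps and plans, with one marginal held fixed, are proved in
\cite{DNP,CCGT}. We perturb both marginals, assume only second moments, and
obtain a remainder of second order.

{\bf Contributions of this work}.
\begin{enumerate}
\item We extend the Minimum Mutual Information inequality of \cite{Minh} to
arbitrary marginals (Theorem \ref{t:mi}).
\item We extend the formula for the entropic distance to all measures with
finite second moments, with a two-sided quadratic remainder (Theorem
\ref{t:main}). The constant in the lower bound is optimal, as are both square
coefficients in the upper bound (Theorem \ref{t:sharp}).
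\item We extend the formulas for the plan and the Sinkhorn divergence to the
same class (Theorems \ref{t:plan} and \ref{t:sink}).
\item We solve both barycenter problems for Gaussian measures without
restricting to Gaussian competitors, including the case left open in
\cite{Minh} (Theorems \ref{t:bar} and \ref{t:sbar}).
\end{enumerate}

\begin{remark}
Three ideas in the proofs come from earlier work. Moving a coupling to new
marginals by gluing is the shadow construction of \cite{EN}. Controlling
conditional means by relative entropy after such a gluing is in the spirit of
\cite{DNP,CCGT}. Gaussian mixtures with one light and distant component are
familiar test cases for the stability of functional inequalities, see
\cite{ELS}.
\end{remark}

\section{Background and Gaussian results}

Let $\HH$ be a real separable Hilbert space of finite or infinite dimension.
Let $\PP(\HH)$ be the set of Borel probability measures with finite second
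moment, and $\Cov$ the set of self-adjoint, positive, trace class operators. We
write $(x\otimes y)z=\la y,z\ra x$. The law of $X$ is $P_X$, and
$I(X;Y)=\KL(P_{XY}\|P_X\otimes P_Y)$ is the mutual information.

Fix $\ep>0$ and put $\lambda=\ep/2$. For $\mu_0,\mu_1\in\PP(\HH)$, the entropic
$2$-Wasserstein distance is
\[
\OT(\mu_0,\mu_1)=\min_{X\sim\mu_0,\,Y\sim\mu_1}J(X,Y),\qquad
J(X,Y)=\E\|X-Y\|^2+\ep I(X;Y).
\]
Exactly one joint law attains the minimum \cite{Csiszar}. It is called the
optimal entropic plan. The Sinkhorn divergence \cite{Feydy} is
\[
\Sk(\mu_0,\mu_1)=\OT(\mu_0,\mu_1)-\tfrac12\OT(\mu_0,\mu_0)
-\tfrac12\OT(\mu_1,\mu_1).
\]
If $\mu_i$ has mean $m_i$, centering both measures lowers $\OT$ and $\Sk$ by
$\|m_0-m_1\|^2$ and translates the plan. We therefore take all means to be zero
in the proofs.

{\bf Gaussian formulas}. For $C_0,C_1\in\Cov$ set
$M_{ij}=-I+(I+16\ep^{-2}C_i^{1/2}C_jC_i^{1/2})^{1/2}$ and
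\begin{equation}\label{e:F}
F(C_0,C_1)=\Tr C_0+\Tr C_1-\frac\ep2\Tr M_{01}
+\frac\ep2\log\det\Big(I+\frac12M_{01}\Big),
\end{equation}
where $\det$ is the Fredholm determinant. The operators $M_{01}$ and $M_{10}$
have the same nonzero eigenvalues, so $F$ is symmetric. Define also
\[
\varphi(s)=\Big(\frac\lambda2+\sqrt{\frac{\lambda^2}4+s}\Big)^{-1},\qquad
T(C,D)=D^{1/2}\varphi(D^{1/2}CD^{1/2})D^{1/2}\in\Cov,
\]
and write $T_0=T(C_0,C_1)$, $T_1=T(C_1,C_0)$. The map $T$ is jointly continuous
in operator norm. By \cite[Theorems 3 and 4]{Minh},
\begin{equation}\label{e:minh}
\OT(\N(m_0,C_0),\N(m_1,C_1))=\|m_0-m_1\|^2+F(C_0,C_1),
\end{equation}
and the optimal plan is
\begin{equation}\label{e:piG}
\pi^G=\N\left(\begin{pmatrix}m_0\\m_1\end{pmatrix},
\begin{pmatrix}C_0&C_0T_0\\T_0C_0&C_1\end{pmatrix}\right).
\end{equation}

\section{From Gaussian to general measures}\label{s:general}

Let $\mu_i\in\PP(\HH)$ have mean $m_i$ and covariance $C_i$, $i=0,1$. Put
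\[
\mu_i^G=\N(m_i,C_i),\qquad \delta_i=W_2(\mu_i,\mu_i^G),
\]
where $W_2$ is the exact $2$-Wasserstein distance. The error of the Gaussian
formula is
\[
R(\mu_0,\mu_1)=\OT(\mu_0,\mu_1)-\|m_0-m_1\|^2-F(C_0,C_1).
\]
There are three obstacles to estimating it by existing methods.
\begin{enumerate}
\item Gelbrich's argument replaces a coupling by the Gaussian with the same
covariance. This can increase the mutual information, since correlation alone
gives no lower bound on $I(X;Y)$ \cite{FG}.
\item In our normalization, the inequality of \cite{BL} on $\R^n$ reads
$R\ge-\ep\sum_i\KL(\mu_i\|\mu_i^G)$. It says nothing if some $\mu_i$ is singular
with respect to $\mu_i^G$, which is common in infinite dimensions.
\item Lipschitz continuity of the value gives only $|R|=O(\delta_0+\delta_1)$,
because it does not use the agreement of the first two moments.
\end{enumerate}

Our estimates use the following constants. With
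$\HH_i=\overline{\im C_i}$ and $K=C_0^{1/2}C_1^{1/2}$, let
\begin{align*}
\kappa&=\sup\big\{\la h,g\ra+\|T_0^{1/2}h\|\,\|T_1^{1/2}g\|:\
h\in\HH_0,\ g\in\HH_1,\ \|h\|\le1,\ \|g\|\le1\big\},\\
\tau_i&=\sup\big\{\la h,T_ih\ra:\ h\in\HH_i,\ \|h\|\le1\big\},\\
\tau&=\max(\|T_0\|,\|T_1\|),\qquad \rho=\|K\|\,\varphi(\|K\|^2)<1.
\end{align*}
Clearly $\tau_i\le\tau$ and $\kappa\le1+\tau$. Lemma \ref{l:alg} below gives
\begin{equation}\label{e:tau}
\tau\le\frac2\ep\max_i\|C_i\|,\qquad\text{and}\qquad
\tau\le\sqrt L\ \text{ if }\ L^{-1}C_0\le C_1\le LC_0 .
\end{equation}
Thus the constants are dimension-free, and they are bounded uniformly in $\ep$
when the covariances are comparable.

\section{Main Results}

We begin with mutual information. Let $X,Y$ be square-integrable random vectors
in two separable Hilbert spaces. By \cite{Baker}, their cross-covariance is
$C_X^{1/2}AC_Y^{1/2}$ for a unique contraction
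$A:\overline{\im C_Y}\to\overline{\im C_X}$. Assume that $A$ is Hilbert--Schmidt
and $\|A\|<1$, with singular value decomposition
$A=\sum_j\rho_j\,e_j\otimes f_j$. The canonical variable $\xi_j$ is the $L^2$
limit of $\la X-\E X,a_n\ra$ as $C_X^{1/2}a_n\to e_j$. Define $\eta_j$ in the
same way from $Y$ and $f_j$. Each of the two sequences is centered and
orthonormal, and $\E\xi_i\eta_j$ equals $\rho_j$ if $i=j$ and $0$ otherwise.
Put
\[
d_X^2=\inf\ \E\sum_j\frac{\rho_j}{1-\rho_j}(\xi_j-G_j)^2,
\]
the infimum being over couplings of $(\xi_j)$ with an i.i.d.\ standard normal
sequence $(G_j)$. Define $d_Y$ likewise.

\begin{theorem}[\textbf{Minimum Mutual Information with arbitrary marginals}]
\label{t:mi}
With the convention $0\cdot\infty=0$,
\[
I(X;Y)\ge-\frac12\log\det(I-A^*A)-d_Xd_Y .
\]
\end{theorem}

For two Gaussian marginals this is the inequality of \cite[Theorem 1]{Minh}.
The correction already vanishes when one marginal is Gaussian, a case known in
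finite dimensions (see e.g.\ \cite{BV}).

{\bf Entropic $2$-Wasserstein distance between arbitrary measures}. The next
two theorems are our central result.

\begin{theorem}[\textbf{Entropic Gelbrich inequality}]\label{t:main}
For all $\mu_0,\mu_1\in\PP(\HH)$ and $\ep>0$,
\begin{equation}\label{e:main}
-2\kappa\,\delta_0\delta_1\ \le\ R(\mu_0,\mu_1)\ \le\
\tau_0\delta_0^2+\tau_1\delta_1^2+2\rho\,\delta_0\delta_1 .
\end{equation}
If $\mu_1$ is Gaussian, then $R(\mu_0,\mu_1)\ge0$, with equality if and only if
the orthogonal projection of $\mu_0$ onto $\HH_1$ is Gaussian.
\end{theorem}

\begin{theorem}[\textbf{Optimality of the constants}]\label{t:sharp}
Fix any $\ep>0$ and $C_0,C_1\in\Cov$. In each statement below, the measures
$\mu_i$ have covariance exactly $C_i$, and $\delta_0,\delta_1$ can be taken
arbitrarily small.
\begin{enumerate}
\item If $0\le\kappa'<\kappa$, there are $\mu_0,\mu_1$ with
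$R(\mu_0,\mu_1)<-2\kappa'\delta_0\delta_1$.
\item If $0\le\tau'<\tau_0$, there are $\mu_0$ and a Gaussian $\mu_1$ with
$R(\mu_0,\mu_1)>\tau'\delta_0^2$. The same holds with the indices exchanged.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Optimal entropic transport plan}]\label{t:plan}
Let $\pi$ be the optimal entropic plan of $\mu_0,\mu_1\in\PP(\HH)$, let $\pi^G$
be given by \eqref{e:piG}, and let $\delta=(\delta_0^2+\delta_1^2)^{1/2}$. Then,
on $\HH\times\HH$,
\[
\delta\le W_2(\pi,\pi^G)\le(2+3\tau)\,\delta .
\]
\end{theorem}

\begin{theorem}[\textbf{Sinkhorn divergence}]\label{t:sink}
Every $\mu\in\PP(\HH)$ satisfies $R(\mu,\mu)\le0$, with equality if and only if
$\mu$ is Gaussian. For all $\mu_0,\mu_1\in\PP(\HH)$,
\[
-2\kappa\,\delta_0\delta_1\le\Sk(\mu_0,\mu_1)-\Sk(\mu_0^G,\mu_1^G)
\le(\tau_0+2)\delta_0^2+(\tau_1+2)\delta_1^2+2\rho\,\delta_0\delta_1 .
\]
The first inequality is strict unless both measures are Gaussian.
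\end{theorem}

{\bf Gaussian case}. For $\delta_0=\delta_1=0$, Theorems \ref{t:main} and
\ref{t:plan} reduce to \eqref{e:minh} and \eqref{e:piG}. Their proofs do not
assume these two results.

{\bf Discussion of results}. We have $\kappa>0$ whenever $C_0C_1\ne0$. For all
such covariances and all $\ep>0$, Theorem \ref{t:sharp} shows that the
uncorrected inequality $R\ge0$ is false. By Theorems \ref{t:main} and
\ref{t:sink}, a given $\mu_1$ satisfies it against every $\mu_0$ exactly when
$\mu_1$ is Gaussian.

If $C_0=C_1\neq0$, then $\tau_0=\tau_1=\tau=\rho$ and $\kappa=1+\rho$, so
\[
-2(1+\rho)\,\delta_0\delta_1\le R(\mu_0,\mu_1)\le\rho\,(\delta_0+\delta_1)^2,
\qquad W_2(\pi,\pi^G)\le5\delta .
\]
As $\ep\to0$, the optimal constant $2(1+\rho)$ tends to $4$, although no
correction is needed at $\ep=0$. We do not claim that the mixed coefficient
$2\rho$ in \eqref{e:main}, or the constants in Theorems \ref{t:plan} and
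\ref{t:sink}, are optimal.

{\bf Barycenters of Gaussian measures}. Let $\nu_i=\N(m_i,D_i)$,
$1\le i\le N$, and let $w_i>0$ with $\sum_iw_i=1$. Let $\Pi_i$ be the orthogonal
projection onto $\overline{\im D_i}$, and put
\[
\bar m=\sum_iw_im_i,\qquad \bar D=\sum_iw_iD_i,\qquad
\bar T(B)=\sum_iw_iT(B,D_i).
\]

\begin{theorem}[\textbf{Entropic barycenter}]\label{t:bar}
There exists $B\in\Cov$ such that
\begin{equation}\label{e:kkt}
\bar T(B)\le I,\qquad \bar T(B)B=B .
\end{equation}
Every such $B$ has the following properties.
\begin{enumerate}
\item The minimizers of $\sum_iw_i\OT(\mu,\nu_i)$ over $\mu\in\PP(\HH)$ are
exactly the laws of $\bar m+X$, where $X$ is centered, takes values in the
finite-dimensional space $\ker(I-\bar T(B))$, and satisfies
$\Pi_iX\sim\N(0,\Pi_iB\Pi_i)$ for all $i$. In particular $\N(\bar m,B)$ is a
minimizer, and it is the only one if some $D_i$ is injective.
\item If $n_\ep$ is the number of eigenvalues of $\bar D$ strictly larger than
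$\ep/2$, counted with multiplicity, then $n_\ep/N\le\rank B\le n_\ep$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first order condition in \cite[Theorem 11]{Minh} is $\bar T(B)=I$, which
has no solution when $\dim\HH=\infty$. Condition \eqref{e:kkt} replaces it in
every dimension. The barycenter is a Dirac measure exactly when
$2\|\bar D\|\le\ep$. Thus the finite-dimensional condition $\ep I<2\bar D$ stated
there is necessary for a nonsingular barycenter, but not for a non-Dirac one.
For $N=1$ we get $B=(D_1-\frac\ep2I)_+$, the classical reverse water-filling
solution \cite{CT}.
\end{remark}

By \cite[Theorem 12]{Minh}, the function $\mu\mapsto\sum_iw_i\Sk(\mu,\nu_i)$ has
exactly one minimizer $\bar\mu$ among Gaussian measures.

\begin{theorem}[\textbf{Sinkhorn barycenter}]\label{t:sbar}
The Gaussian measure $\bar\mu$ is the unique minimizer of
$\sum_iw_i\Sk(\mu,\nu_i)$ over all $\mu\in\PP(\HH)$.
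\end{theorem}

\section{From measures to stochastic processes}

We illustrate the results on $\HH=L^2[0,1]$. Let $\Phi_0,\Phi_1$ be continuous
distribution functions of probability measures on $[0,1]$. Let $\mu_{i,n}$ be
the law of the empirical process $\sqrt n(\Phi_{i,n}-\Phi_i)$ of $n$ independent
samples from $\Phi_i$. It is centered, and its covariance operator $C_i$ has
kernel $\Phi_i(s\wedge t)-\Phi_i(s)\Phi_i(t)$ for every $n$. Hence $\mu_{i,n}^G$
is the law of a Brownian bridge composed with $\Phi_i$.

By \cite{KMT}, the uniform empirical process can be coupled with a Brownian
bridge so that their uniform distance exceeds $(c_1\log n+x)/\sqrt n$ with
probability at most $c_2e^{-c_3x}$, where the $c_j$ are absolute constants. Thus
$\delta_i=O(\log n/\sqrt n)$, and Theorems \ref{t:main} and \ref{t:plan} give
\[
\OT(\mu_{0,n},\mu_{1,n})=F(C_0,C_1)+O\Big(\frac{\log^2n}{n}\Big),\qquad
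W_2(\pi_n,\pi^G)=O\Big(\frac{\log n}{\sqrt n}\Big),
\]
where $\pi_n$ is the optimal plan. Here $\KL(\mu_{i,n}\|\mu_{i,n}^G)=\infty$,
since empirical paths jump and the Gaussian paths are continuous.

\section{Mutual information of measures on Hilbert space}

This section proves the estimate behind Theorems \ref{t:mi}, \ref{t:main} and
\ref{t:plan}. Standard tools are collected in Section \ref{s:misc}. Fix
$C_0,C_1\in\Cov$ and put $\gamma_i=\N(0,C_i)$. Define
\[
q(x,y)=\la x,y\ra-\tfrac12\la x,T_0x\ra-\tfrac12\la y,T_1y\ra,\qquad
k(x,y)=\det(I+\tfrac12M_{01})^{1/2}\,e^{q(x,y)/\lambda}.
\]
Expanding the quadratic form gives
\begin{equation}\label{e:q}
q(u+h,v+g)=q(u,v)+\la h,v-T_0u\ra+\la g,u-T_1v\ra+q(h,g).
\end{equation}
The first two lemmas restate, in the form we need, the solution of the
Schr\"odinger system found in \cite{Minh}.

\begin{lemma}\label{l:alg}
The following identities hold, as do those with the indices exchanged:
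\begin{gather}
T_0C_0T_0+\lambda T_0=C_1,\qquad \lambda T_1=C_0(I-T_0T_1),\label{e:ric}\\
C_0T_0=T_1C_1=C_0^{1/2}K\varphi(K^*K)C_1^{1/2},\qquad
C_0^{1/2}T_0C_0^{1/2}=\tfrac\lambda2M_{01}.\label{e:cross}
\end{gather}
Moreover $\ker T_0=\HH_1^\perp$, $\ker T_1=\HH_0^\perp$, the operator
$I-T_1T_0$ is invertible, and \eqref{e:tau} holds.
\end{lemma}

\begin{proof}
We have $T_0=C_1^{1/2}\varphi(K^*K)C_1^{1/2}$ and
$T_1=C_0^{1/2}\varphi(KK^*)C_0^{1/2}$. The middle factors are positive and
invertible, which identifies the kernels. The relations
\[
K\varphi(K^*K)=\varphi(KK^*)K,\qquad
s\varphi(s)=\sqrt{\lambda^2/4+s}-\lambda/2
\]
give \eqref{e:cross}. The relation $s\varphi(s)^2+\lambda\varphi(s)=1$ gives the
first identity in \eqref{e:ric}. Exchanging indices,
$\lambda T_1=C_0-T_1C_1T_1=C_0-C_0T_0T_1$.

The nonzero spectrum of $T_1T_0$ is that of $KK^*\varphi(KK^*)^2$, whose norm is
$\rho^2<1$. Hence $I-T_1T_0$ is invertible.

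By \eqref{e:ric}, $T_0\le C_1/\lambda$. Suppose $C_1\le LC_0$, and let
$T_0e=te$ with $\|e\|=1$ and $t>0$. Then
$t^2\la e,C_0e\ra+\lambda t\le L\la e,C_0e\ra$, so $t^2\le L$. The same
arguments apply to $T_1$.
\end{proof}

\begin{lemma}\label{l:kernel}
For all $x,y\in\HH$,
\[
k(x,\cdot)\,\gamma_1=\N(T_0x,\lambda T_0),\qquad
k(\cdot,y)\,\gamma_0=\N(T_1y,\lambda T_1).
\]
Consequently $k\cdot(\gamma_0\otimes\gamma_1)$ is the measure $\pi^G$ with zero
means.
\end{lemma}

\begin{proof}
By \eqref{e:cross},
$I+\lambda^{-1}C_1^{1/2}T_1C_1^{1/2}=I+\frac12M_{10}=(\lambda\varphi(K^*K))^{-1}$.
Lemma \ref{l:gauss}(1) therefore gives, for every $z\in\HH$,
\[
\int e^{(\la z,y\ra-\la y,T_1y\ra/2)/\lambda}\,d\gamma_1(y)
=\det(I+\tfrac12M_{10})^{-1/2}e^{\la z,T_0z\ra/(2\lambda)} .
\]
Taking $z=x+\lambda a$, we find
$\int e^{\la a,y\ra}k(x,y)\,d\gamma_1(y)=e^{\la a,T_0x\ra+\lambda\la a,T_0a\ra/2}$.
This proves the first identity, and the second is symmetric. So
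$k\cdot(\gamma_0\otimes\gamma_1)$ is a Gaussian coupling of $\gamma_0$ and
$\gamma_1$ with cross-covariance $C_0T_0$.
\end{proof}

For square-integrable $X,Y$, define
\[
\Delta(X,Y)=\ep\big(I(X;Y)-\E\log k(X,Y)\big)\in(-\infty,\infty].
\]

\begin{lemma}\label{l:decomp}
\begin{enumerate}
\item If $X,Y$ are centered with covariances $C_0',C_1'$, then
\[
J(X,Y)=F(C_0,C_1)+\sum_{i=0}^1\Tr[(I-T_i)(C_i'-C_i)]+\Delta(X,Y).
\]
\item Let $V\sim\gamma_1$, and let $U$ be a square-integrable $\HH$-valued
function of a random vector $Z$. Then
\[
I(Z;V)-\E\log k(U,V)=\E\,\KL\big(P_{V|Z}\,\|\,\N(T_0U,\lambda T_0)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, integrate the identity
\[
\|x-y\|^2=\la x,(I-T_0)x\ra+\la y,(I-T_1)y\ra
+\lambda\log\det(I+\tfrac12M_{01})-\ep\log k(x,y)
\]
and use $\Tr T_0C_0=\Tr T_1C_1=\frac\lambda2\Tr M_{01}$. For the second, write
$I(Z;V)=\E\,\KL(P_{V|Z}\|\gamma_1)$ and change the reference measure by Lemma
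\ref{l:kernel}. This is legitimate because $\log k(U,V)$ is integrable.
\end{proof}

\begin{proposition}\label{p:key}
Let $X,Y$ be square-integrable with $I(X;Y)<\infty$. Let $U-X-Y-V$ be a Markov
chain with $U\sim\gamma_0$ and $V\sim\gamma_1$. Put
\[
h=X-U,\quad g=Y-V,\quad \alpha=(\E\la h,T_0h\ra)^{1/2},\quad
\beta=(\E\la g,T_1g\ra)^{1/2}.
\]
Then there is $s\ge0$ such that $W_2(P_{UV},\pi^G)\le\sqrt\tau\,s$ and
\begin{equation}\label{e:key}
\Delta(X,Y)\ge(s-\alpha-\beta)^2-2\big(\E\la h,g\ra+\alpha\beta\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $s^2=\ep(I(X;Y)-\E\log k(U,V))$. Note that the information is that of
$(X,Y)$, while $k$ is evaluated at $(U,V)$. By data processing,
$I((U,X);V)\le I(X;Y)$. Lemma \ref{l:decomp}(2) with $Z=(U,X)$ gives
\[
s^2\ge2\lambda\,\E\Lambda\ge0,\qquad
\Lambda=\KL\big(P_{V|U,X}\,\|\,\N(T_0U,\lambda T_0)\big).
\]
Since $h$ is a function of $(U,X)$, we may apply Lemma \ref{l:gauss}(2)
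conditionally on $(U,X)$. With the Cauchy--Schwarz inequality this yields
\[
\E\la h,V-T_0U\ra\le\E\sqrt{2\lambda\la h,T_0h\ra\Lambda}\le\alpha s .
\]
The definition of $s$ is symmetric in the two sides, so also
$\E\la g,U-T_1V\ra\le\beta s$. The function $\ep\log k-2q$ is constant. Hence
\eqref{e:q} gives
\[
\Delta(X,Y)=s^2-2\E[q(X,Y)-q(U,V)]
\ge s^2-2s(\alpha+\beta)+\alpha^2+\beta^2-2\E\la h,g\ra,
\]
which is \eqref{e:key}.

The measures $P_{UV}$ and $\pi^G$ have the same first marginal. By convexity of
$W_2^2$, Lemma \ref{l:gauss}(3), and Lemma \ref{l:decomp}(2) with $Z=U$,
\begin{align*}
W_2^2(P_{UV},\pi^G)&\le\E\,W_2^2\big(P_{V|U},\N(T_0U,\lambda T_0)\big)\\
&\le2\lambda\|T_0\|\big(I(U;V)-\E\log k(U,V)\big)\le\tau s^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:mi}}]
We may assume $I(X;Y)<\infty$. Keep the first $n$ canonical pairs, and work on
$\R^n$ with $\ep=2$ and $C_0=C_1=\diag(c_j)$, where $c_j=\rho_j/(1-\rho_j^2)$.
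By \eqref{e:ric}, $T_0=T_1=\diag(\rho_j)$.

Let $X_n=(\sqrt{c_j}\,\xi_j)_{j\le n}$ and $Y_n=(\sqrt{c_j}\,\eta_j)_{j\le n}$.
This pair has the same second moments as $\pi^G$, so
\[
\E\log k(X_n,Y_n)=\KL(\pi^G\|\gamma_0\otimes\gamma_1)
=-\frac12\sum_{j\le n}\log(1-\rho_j^2).
\]
Glue to it arbitrary couplings of $X_n$ with $\gamma_0$ and of $Y_n$ with
$\gamma_1$. By the Cauchy--Schwarz inequality,
\[
\E\la h,g\ra+\alpha\beta\le(\E\la h,(I+T_0)h\ra)^{1/2}(\E\la g,(I+T_1)g\ra)^{1/2}.
\]
Since $(1+\rho_j)c_j=\rho_j/(1-\rho_j)$, the infima of the two factors are
finite and at most $d_X$ and $d_Y$. Proposition \ref{p:key} now gives
\[
I(X;Y)\ge I(X_n;Y_n)\ge-\frac12\sum_{j\le n}\log(1-\rho_j^2)-d_Xd_Y .
\]
Let $n$ increase to the rank of $A$.
\end{proof}

\section{Entropic $2$-Wasserstein distance and optimal plan}

We now prove Theorems \ref{t:main} and \ref{t:plan}, starting with the case of
one Gaussian marginal.

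\begin{corollary}\label{c:one}
Let $\mu\in\PP(\HH)$ be centered with covariance $C'$. Then
\[
\OT(\mu,\gamma_1)\ge F(C_0,C_1)+\Tr[(I-T_0)(C'-C_0)].
\]
Equality holds if and only if $\mu$ and $\gamma_0$ have the same projection onto
$\HH_1$.
\end{corollary}

\begin{proof}
Let $X\sim\mu$ and $V\sim\gamma_1$. Lemma \ref{l:decomp}(2) with $Z=U=X$ shows
that $\Delta(X,V)\ge0$, with equality exactly when
$P_{V|X}=\N(T_0X,\lambda T_0)$. The inequality follows from Lemma
\ref{l:decomp}(1).

Since the minimum defining $\OT$ is attained, equality holds if and only if
$P_{T_0X}*\N(0,\lambda T_0)=\gamma_1$. This identity is true for
$X\sim\gamma_0$, and Gaussian characteristic functions have no zeros. So it is
equivalent to the agreement of the characteristic functions of $\mu$ and
$\gamma_0$ on $\im T_0$, which is dense in $\HH_1$.
\end{proof}

The next lemma shows that the bound defining $\kappa$ persists for random
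vectors.

\begin{lemma}\label{l:kappa}
Let $h,g$ be square-integrable random vectors in $\HH_0,\HH_1$, and define
$\alpha,\beta$ as in Proposition \ref{p:key}. Then
$\E\la h,g\ra+\alpha\beta\le\kappa\,(\E\|h\|^2)^{1/2}(\E\|g\|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\HH_1$. On $\HH_0\times\HH$ consider the
quadratic forms
\[
Q_1(x,z)=\la x,T_0x\ra-\|z\|^2,\qquad
Q_2(x,z)=\kappa^2\|x\|^2-\|\Pi(x+T_1^{1/2}z)\|^2 .
\]
If $Q_1(x,z)\ge0$ and $y\in\HH_1$ has norm at most one, then
\[
\la x+T_1^{1/2}z,y\ra\le\la x,y\ra+\|T_0^{1/2}x\|\,\|T_1^{1/2}y\|\le\kappa\|x\|.
\]
So $Q_1\ge0$ implies $Q_2\ge0$.

Take $z=(\alpha/\beta)T_1^{1/2}g$, or $z=0$ if $\beta=0$. Then
$\E Q_1(h,z)\ge0$. By Lemma \ref{l:dines}, the point
$(\E Q_1(h,z),\E Q_2(h,z))$ lies in the range of $(Q_1,Q_2)$, and therefore
$\E Q_2(h,z)\ge0$. Finally
$\E\la h,g\ra+\alpha\beta=\E\la\Pi(h+T_1^{1/2}z),g\ra$, and the Cauchy--Schwarz
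inequality concludes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
Fix $W_2$-optimal couplings $P_{XU}$ of $(\mu_0,\gamma_0)$ and $P_{YV}$ of
$(\mu_1,\gamma_1)$. A centered vector with covariance $C_i$ lies in $\HH_i$
almost surely. Hence $h=X-U\in\HH_0$ and $g=Y-V\in\HH_1$ are centered, with
\[
\E\|h\|^2=\delta_0^2,\quad \E\|g\|^2=\delta_1^2,\quad
\alpha^2\le\tau_0\delta_0^2,\quad \beta^2\le\tau_1\delta_1^2 .
\]
By Lemma \ref{l:decomp}(1), $R=R(\mu_0,\mu_1)$ is the minimum of $\Delta(X,Y)$
over all couplings.

(i) {\it Lower bound}. Let $(X,Y)$ follow the optimal plan, and glue the two
fixed couplings to it to form a Markov chain $U-X-Y-V$. Proposition \ref{p:key}
and Lemma \ref{l:kappa} give $R\ge-2\kappa\delta_0\delta_1$.

(ii) {\it Upper bound}. Let instead $(U,V)\sim\pi^G$, and form the Markov chain
$X-U-V-Y$. Then $I(X;Y)\le I(U;V)=\E\log k(U,V)$. By Lemma \ref{l:kernel},
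$\E[V|U,X]=T_0U$ and $\E[U|V,Y]=T_1V$, so the two middle terms of \eqref{e:q}
have mean zero. It follows that
\[
R\le\Delta(X,Y)\le-2\E q(h,g)=\alpha^2+\beta^2-2\E\la h,g\ra .
\]
By \eqref{e:cross}, the correlation between linear functionals of $U$ and of $V$
is at most $\|K\varphi(K^*K)\|=\rho$. Also
$\E\la h,g\ra=\E\la\E[h|U],\E[g|V]\ra$. Apply Lemma \ref{l:gauss}(4) to each
coordinate in an orthonormal basis and sum by Cauchy--Schwarz. This gives
$|\E\la h,g\ra|\le\rho\delta_0\delta_1$, and hence
\begin{equation}\label{e:upper}
R\le\alpha^2+\beta^2+2\rho\,\delta_0\delta_1 .
\end{equation}
This proves \eqref{e:main}. The last assertion is Corollary \ref{c:one} with
$C'=C_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:plan}}]
A coupling of $\pi$ and $\pi^G$ induces couplings of their marginals, which
gives the lower bound.

For the upper bound use the chain in (i) above, and let $s$ be given by
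Proposition \ref{p:key}. The numbers $\alpha,\beta$ depend only on the two fixed
couplings, so they are the same as in \eqref{e:upper}. Combining \eqref{e:key}
and \eqref{e:upper},
\[
(s-\alpha-\beta)^2\le R+2\alpha\beta+2\delta_0\delta_1
\le(\alpha+\beta)^2+4\delta_0\delta_1 .
\]
Since $\alpha+\beta\le\sqrt{2\tau}\,\delta$ and $4\delta_0\delta_1\le2\delta^2$,
we get $s\le(\sqrt{2\tau}+\sqrt{2\tau+2})\delta$. The chain itself shows that
$W_2(\pi,P_{UV})\le\delta$. Using $\sqrt{\tau(\tau+1)}\le\tau+\frac12$,
\[
W_2(\pi,\pi^G)\le\delta+\sqrt\tau\,s
\le\big(1+\tfrac1{\sqrt2}+2\sqrt2\,\tau\big)\delta\le(2+3\tau)\delta .\qedhere
\]
\end{proof}

For later use, note that Corollary \ref{c:one} with $\mu$ Gaussian gives
\begin{equation}\label{e:subgrad}
F(C',D)\ge F(C,D)+\Tr[(I-T(C,D))(C'-C)],\qquad C,C',D\in\Cov .
\end{equation}

\section{Optimality of the constants}

To prove Theorem \ref{t:sharp}, we move a small amount of variance into a rare
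and distant component. The Gaussian tail already carries the required mass part
of the way to that component, so only the remaining distance contributes to
$\delta_i$.

Fix $r>0$. For $t\to\infty$, put
\[
p=e^{-t^2r^2/2},\qquad \omega=t^2p(1-p)\to0,
\]
and let $\theta$ be a Bernoulli variable with mean $p$. Then $t(\theta-p)$ is
centered with variance $\omega$.

\begin{lemma}\label{l:spike}
Let $C\in\Cov$, $x=C^{1/2}a$ and $u=C^{1/2}b$, where $\|b\|\le r$. For large
$t$, let $U_t\sim\N(0,C-\omega\,x\otimes x)$ be independent of $\theta$. Then
$X_t=U_t+t(\theta-p)x$ is centered with covariance $C$, and
\[
W_2(P_{X_t},\N(0,C))\le\sqrt\omega\,\big(\|x-u\|+o(1)\big).
\]
\end{lemma}

\begin{proof}
The operator $C-\omega\,x\otimes x=C^{1/2}(I-\omega\,a\otimes a)C^{1/2}$ is
positive for large $t$. The claim on the moments is then immediate.

Let $\gamma=\N(0,C)$. Building both vectors from one standard normal sequence,
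independent of $\theta$, we can couple $U_t$ with $U\sim\gamma$ at $L^2$
distance
\[
\|C^{1/2}((I-\omega\,a\otimes a)^{1/2}-I)\|_{\mathrm{HS}}=O(\omega).
\]
The $L^2$ distance from $X_t$ to $U+t\theta u$ is then at most
$O(\omega)+\sqrt\omega\|x-u\|+tp\|u\|$, and $tp=o(\sqrt\omega)$. By Lemma
\ref{l:gauss}(3), it remains to show that
$\KL(P_{U+t\theta u}\|\gamma)=o(\omega)$.

Let $\gamma'=\N(tu,C)$. By the Cameron--Martin formula, $\ell=d\gamma'/d\gamma$
exists. Under $\gamma'$, the variable $\log\ell$ has the law of $L^2/2+LG$ for
some $0\le L\le tr$, where $G$ is standard normal. The law of $U+t\theta u$ has
density $f=1-p+p\ell$. Jensen's inequality gives $\int\log f\,d\gamma\le0$, and
we have $pe^{L^2/2}\le1$. Therefore
\[
\KL(P_{U+t\theta u}\|\gamma)\le p\int\log f\,d\gamma'
\le p\,\E\log(1+e^{LG})\le p(\log2+tr)=o(\omega).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:uv}
Let $h,g\in\HH$ satisfy $\alpha=\|T_0^{1/2}h\|>0$ and
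$\beta=\|T_1^{1/2}g\|>0$. There are $r>0$, $u=C_0^{1/2}b_0$ and
$v=C_1^{1/2}b_1$, with $\|b_0\|=\|b_1\|=r$, such that
\[
2q(u+h,v+g)-\lambda r^2=2\big(\la h,g\ra+\alpha\beta\big).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\alpha+\beta$, $h'=\sigma h/\alpha$ and $g'=\sigma g/\beta$. Since
$I-T_1T_0$ is invertible, we can solve
\[
u=T_1(v+g'),\qquad v=T_0(u+h').
\]
By \eqref{e:ric}, $\lambda u=C_0(v+g'-T_0u)$. Thus $u=C_0^{1/2}b_0$ with
$b_0=\lambda^{-1}C_0^{1/2}(v+g'-T_0u)$, and
$\lambda\|b_0\|^2=\la u,v+g'-T_0u\ra$. Using $u-T_1v=T_1g'$ twice,
\[
\lambda\|b_0\|^2-2q(u,v)=\la u,g'\ra-\la v,u-T_1v\ra
=\la u-T_1v,g'\ra=\la T_1g',g'\ra=\sigma^2 .
\]
Symmetrically, $v=C_1^{1/2}b_1$ with $\lambda\|b_1\|^2-2q(u,v)=\sigma^2$. So
$b_0$ and $b_1$ have a common norm $r$. It is positive, since otherwise $u=v=0$
and $\sigma=0$.

Finally $\la h,v-T_0u\ra=\sigma\alpha$ and $\la g,u-T_1v\ra=\sigma\beta$. By
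\eqref{e:q},
\[
2q(u+h,v+g)-\lambda r^2=-\sigma^2+2\sigma^2+2\la h,g\ra-\alpha^2-\beta^2
=2\big(\la h,g\ra+\alpha\beta\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:sharp}}]
(1) By density, choose $h\in\im C_0^{1/2}$ and $g\in\im C_1^{1/2}$ of norm at
most one such that
\[
\kappa''=\la h,g\ra+\alpha\beta>\kappa',\qquad
\alpha=\|T_0^{1/2}h\|,\quad \beta=\|T_1^{1/2}g\|.
\]
If $\alpha=0$, then $h\perp\HH_1$ and $\kappa''=0$, which is impossible. Likewise
$\beta>0$. Take $r,u,v$ from Lemma \ref{l:uv} and set
\[
x=u+h,\quad y=v+g,\quad C_0^t=C_0-\omega\,x\otimes x,\quad
C_1^t=C_1-\omega\,y\otimes y .
\]
Let $(U_t,V_t)$ follow the optimal plan of $\N(0,C_0^t)$ and $\N(0,C_1^t)$,
independently of $\theta$. Let $\mu_0,\mu_1$ be the laws of
\[
X_t=U_t+t(\theta-p)x,\qquad Y_t=V_t+t(\theta-p)y .
\]
By Lemma \ref{l:spike}, they have covariances $C_0,C_1$, and
$\delta_i\le\sqrt\omega(1+o(1))$.

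The Shannon entropy of $\theta$ is
$(1+o(1))\,p\log(1/p)=r^2\omega/2+o(\omega)$. By data processing,
$I(X_t;Y_t)\le I(U_t;V_t)+r^2\omega/2+o(\omega)$. Hence
\[
J(X_t,Y_t)\le F(C_0^t,C_1^t)+\omega\|x-y\|^2+\lambda r^2\omega+o(\omega).
\]
Apply \eqref{e:subgrad} at the perturbed operators, first in one argument and
then in the other. By continuity of $T$,
\[
F(C_0,C_1)\ge F(C_0^t,C_1^t)+\omega\la x,(I-T_0)x\ra+\omega\la y,(I-T_1)y\ra
-o(\omega).
\]
Subtracting and using Lemma \ref{l:uv},
\[
R(\mu_0,\mu_1)\le-\omega\big(2q(x,y)-\lambda r^2\big)+o(\omega)
=-2\kappa''\omega+o(\omega).
\]
For large $t$ this is smaller than $-2\kappa'\delta_0\delta_1$.

(2) Choose $h\in\im C_0^{1/2}$ with $\|h\|\le1$, and then $r>0$, such that
\[
\tau''=\la h,T_0h\ra-2r\|C_1^{1/2}h\|>\tau' .
\]
Let $\mu_1=\gamma_1$, and let $\mu_0$ be the law of $X_t$ in Lemma \ref{l:spike}
with $C=C_0$, $x=h$ and $u=0$. Then $\delta_0^2\le\omega(1+o(1))$.

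Let $(X_t,V)$ follow the optimal plan. Adjoin $(U_t,\theta)$ conditionally
independently of $V$ given $X_t$, so that $I(X_t;V)\ge I(U_t;V)$. The law of $V$
given $\theta=1$ has density at most $1/p$ with respect to $\gamma_1$. Its
relative entropy is thus at most $t^2r^2/2$, and Lemma \ref{l:gauss}(2) gives
$\E[\theta\la h,V\ra]\le ptr\|C_1^{1/2}h\|$. Expanding the square and using
\eqref{e:subgrad},
\begin{align*}
J(X_t,V)&\ge J(U_t,V)+\omega\|h\|^2-2t\,\E[\theta\la h,V\ra]\\
&\ge F(C_0-\omega\,h\otimes h,C_1)+\omega\|h\|^2-2rt^2p\|C_1^{1/2}h\|\\
&\ge F(C_0,C_1)+\tau''\omega-o(\omega).
\end{align*}
Hence $R(\mu_0,\mu_1)>\tau'\delta_0^2$ for large $t$.
\end{proof}

\section{Entropic $2$-Wasserstein barycenter}

The mean $m$ of a competitor enters the objective only through
$\sum_iw_i\|m-m_i\|^2$, whose unique minimizer is $\bar m$. So we may again
center all measures.

\begin{lemma}\label{l:exist}
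The function $f(B)=\sum_iw_iF(B,D_i)$ attains its minimum on $\Cov$.
\end{lemma}

\begin{proof}
By \eqref{e:minh} and the triangle inequality in $L^2$, we have
$F(B,D)\ge(\sqrt{\Tr B}-\sqrt{\Tr D})^2$. A minimizing sequence $(B_n)$ thus has
bounded traces. A subsequence converges in the weak operator topology to some
$B\ge0$, and $\Tr B\le\liminf\Tr B_n$ by Fatou's lemma.

Along this subsequence, $D_i^{1/2}B_nD_i^{1/2}\to D_i^{1/2}BD_i^{1/2}$ in trace
norm. This is clear if $D_i$ has finite rank. The general case follows by
approximating $D_i^{1/2}$ in operator norm, since the traces are bounded.

By \eqref{e:F}, $F(B,D_i)=\Tr B+\Tr D_i+\sum_j\psi(s_j)$. Here the $s_j$ are the
ordered eigenvalues of $D_i^{1/2}BD_i^{1/2}$, and $\psi(0)=0$,
$\psi'=-\varphi$. The function $\psi$ is Lipschitz, so the sum is continuous in
trace norm by Lemma \ref{l:lidskii}. Therefore $f(B)\le\liminf f(B_n)$.
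\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:bar}}]
Let $B$ minimize $f$. For $B'\in\Cov$ and $0<s<1$, put $B_s=B+s(B'-B)$. By
\eqref{e:subgrad},
\[
0\ge f(B)-f(B_s)\ge-s\Tr[(I-\bar T(B_s))(B'-B)].
\]
Dividing by $s$ and letting $s\to0$ gives $\Tr[(I-\bar T(B))(B'-B)]\ge0$. The
choices $B'=B+x\otimes x$ show that $\bar T(B)\le I$. The choice $B'=0$ then
gives $\Tr[(I-\bar T(B))B]=0$, so $(I-\bar T(B))B=0$. This proves \eqref{e:kkt}.

Now let $B$ be any solution of \eqref{e:kkt}, and write $\bar T=\bar T(B)$. This
operator is compact, so $\ker(I-\bar T)$ is finite-dimensional. It contains
$\im B$.

(1) Let $X\sim\mu$ be centered. Summing Corollary \ref{c:one} over the pairs
$(B,D_i)$ gives
\[
\sum_iw_i\OT(\mu,\nu_i)\ge f(B)+\E\la X,(I-\bar T)X\ra\ge f(B).
\]
The first inequality is an equality exactly when
$\Pi_iX\sim\N(0,\Pi_iB\Pi_i)$ for all $i$. The second is an equality exactly
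when $X\in\ker(I-\bar T)$ almost surely. Both conditions hold for
$\mu=\N(0,B)$. If some $D_i$ is injective, then $\Pi_i=I$ and the first
condition determines $\mu$.

(2) Put $A_i=T(B,D_i)$. Summing the first identity of \eqref{e:ric},
\[
\bar D-\lambda I=\sum_iw_iA_iBA_i-\lambda(I-\bar T).
\]
For $0\ne x\in\im B$ we have $\bar Tx=x$. By convexity of the squared norm,
\[
\la x,(\bar D-\lambda I)x\ra=\sum_iw_i\|B^{1/2}A_ix\|^2\ge\|B^{1/2}x\|^2>0 .
\]
The min-max principle gives $\rank B\le n_\ep$. On the other hand,
$\bar D-\lambda I\le\sum_iw_iA_iBA_i$, and the right side has rank at most
$N\rank B$. Hence $n_\ep\le N\rank B$.
\end{proof}

\section{Sinkhorn divergence and Sinkhorn barycenter}

It remains to control the self-transport terms. We do this by observing $X$
through a Gaussian channel and resampling from the posterior.

\begin{proposition}\label{p:self}
If $\mu\in\PP(\HH)$ is not Gaussian, then $R(\mu,\mu)<0$.
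\end{proposition}

\begin{proof}
After scaling by $\lambda^{-1/2}$ we may assume $\ep=2$. Choose an orthonormal
eigenbasis of the covariance $C$ of $\mu$, with eigenvalues $c_j$. In this basis
$T(C,C)=\diag(t_j)$, where $0\le t_j<1$ and $c_j=t_j/(1-t_j^2)$ by
\eqref{e:ric}. By \eqref{e:F} and \eqref{e:cross},
\[
F(C,C)=\sum_j\big[2c_j(1-t_j)-\log(1-t_j^2)\big].
\]
Let $X\in\R^n$ consist of the first $n$ coordinates of a sample from $\mu$. Put
$S=\diag(1+t_j)_{j\le n}$ and $Z=SX+S^{1/2}G$, where $G$ is an independent
standard normal vector. The covariance of $Z$ is
$\Sigma=\diag((1+t_j)/(1-t_j))$. Let $\Lambda_n=\KL(P_Z\|\N(0,\Sigma))$. The
differential entropy of $Z$ is finite and equals
\[
\Ent(Z)=\frac n2\log(2\pi e)+\frac12\log\det\Sigma-\Lambda_n .
\]

Let $X'$ be a conditionally independent copy of $X$ given $Z$. The chain rule
gives $I(X;X')=2I(X;Z)-I((X,X');Z)$. Moreover,
\begin{align*}
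I(X;Z)&=\Ent(Z)-\frac n2\log(2\pi e)-\frac12\log\det S,\\
I((X,X');Z)&\ge\Ent(Z)-\frac n2\log(2\pi)-\frac12\E\|Z-X-X'\|^2 .
\end{align*}
The second line says that $\E\,\KL(P_{Z|X,X'}\|\N(X+X',I))\ge0$. Since $(X',Z)$
has the same law as $(X,Z)$,
\begin{align*}
\frac12\E\|Z-X-X'\|^2
&=\E\la X,X'\ra+\sum_{j\le n}\Big[\frac{1+t_j}{2(1-t_j)}-2(1+t_j)c_j+c_j\Big]\\
&=\E\la X,X'\ra+\frac n2-\sum_{j\le n}t_jc_j .
\end{align*}
Combining these formulas,
\[
I(X;X')-\E\la X,X'\ra
\le-\Lambda_n-\sum_{j\le n}\Big[t_jc_j+\frac12\log(1-t_j^2)\Big].
\]

Complete $X$ and $X'$ to samples from $\mu$ by drawing their remaining
coordinates independently from the conditional laws. This does not increase the
mutual information, and it adds at most $4\sum_{j>n}c_j$ to the quadratic cost.
Thus
\[
\OT(\mu,\mu)\le\sum_{j\le n}\big[2c_j(1-t_j)-\log(1-t_j^2)\big]
-2\Lambda_n+4\sum_{j>n}c_j .
\]
The law of $Z$ at level $n$ is a marginal of its law at level $n+1$, so
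$\Lambda_n$ is nondecreasing. Letting $n$ increase to $\dim\HH$ gives
$R(\mu,\mu)\le-2\sup_n\Lambda_n$.

If every $\Lambda_n$ vanishes, then every $Z$ is Gaussian. Dividing
characteristic functions shows that every $X$ is Gaussian, and hence so is
$\mu$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:sink}}]
The first assertion follows from Proposition \ref{p:self} and \eqref{e:minh}.
For two equal covariances, \eqref{e:tau} gives $\kappa\le2$. Hence
$-4\delta_i^2\le R(\mu_i,\mu_i)\le0$, and the second inequality is strict unless
$\mu_i$ is Gaussian. Insert these bounds and \eqref{e:main} into
\[
\Sk(\mu_0,\mu_1)-\Sk(\mu_0^G,\mu_1^G)
=R(\mu_0,\mu_1)-\tfrac12R(\mu_0,\mu_0)-\tfrac12R(\mu_1,\mu_1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:sbar}}]
If $\mu$ is not Gaussian, Theorem \ref{t:sink} gives
$\Sk(\mu,\nu_i)>\Sk(\mu^G,\nu_i)$ for every $i$. So the objective is strictly
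larger at $\mu$ than at $\mu^G$, and hence than at $\bar\mu$. Among Gaussian
measures, $\bar\mu$ is the unique minimizer by \cite[Theorem 12]{Minh}.
\end{proof}

\section{Miscellaneous Technical Results}\label{s:misc}

We state here the known results used above.

\begin{lemma}\label{l:gauss}
Let $\Sigma\in\Cov$, $m,a\in\HH$ and $P\in\PP(\HH)$.
\begin{enumerate}
\item {\rm(\cite[Proposition 1.2.8]{DZ})} If $Q$ is bounded, self-adjoint and
positive, and $B=I+\Sigma^{1/2}Q\Sigma^{1/2}$, then
\[
\int e^{\la a,y\ra-\la y,Qy\ra/2}\,d\N(0,\Sigma)(y)
=(\det B)^{-1/2}\,e^{\|B^{-1/2}\Sigma^{1/2}a\|^2/2}.
\]
\item If $\Lambda=\KL(P\|\N(m,\Sigma))<\infty$, then
$\int\la a,y-m\ra\,dP(y)\le\sqrt{2\la a,\Sigma a\ra\Lambda}$.
\item {\rm(Talagrand \cite{Talagrand})} Under the same assumption,
$W_2^2(P,\N(m,\Sigma))\le2\|\Sigma\|\Lambda$.
\item {\rm(Gaussian maximal correlation \cite{KR})} Let $(U,V)$ be jointly
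Gaussian. If all correlations between a linear functional of $U$ and a linear
functional of $V$ are at most $\rho$, then
$|\E f(U)g(V)|\le\rho\,(\E f(U)^2\,\E g(V)^2)^{1/2}$ for all centered
square-integrable real variables $f(U)$ and $g(V)$.
\end{enumerate}
\end{lemma}

Part (2) follows by optimizing over $t>0$ in the entropy inequality
$t\int\la a,y-m\ra\,dP\le\Lambda+t^2\la a,\Sigma a\ra/2$. Part (3) follows from
its finite-dimensional form by projecting onto the leading eigenvectors of
$\Sigma$. Projection does not increase $\KL$, and the projected measures
converge in $W_2$.

\begin{lemma}[Dines \cite{Dines}]\label{l:dines}
The joint range of two real quadratic forms on a real vector space is a convex
subset of $\R^2$. Consequently it contains the mean of every integrable random
vector with values in it.
\end{lemma}

The dimension of the space is irrelevant, since any two vectors lie in a plane.
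The second assertion holds for every convex subset of $\R^2$, closed or not.

\begin{lemma}[Lidskii's inequality, see \cite{Simon}]\label{l:lidskii}
If $A,B\in\Cov$ have decreasingly ordered eigenvalues $s_j(A)$ and $s_j(B)$,
then $\sum_j|s_j(A)-s_j(B)|\le\Tr|A-B|$.
\end{lemma}

\end{document}
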